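# Private Covariance Estimation Below $d^{3/2}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a $d\times d$ covariance $\Sigma$ to small constant relative error under $(\varepsilon,\delta)$-differential privacy takes about $d^{3/2}/\varepsilon$ samples. We determine what is possible with fewer. For $n$ between $\widetilde\Omega(d/\varepsilon)$ and $c\,d^{3/2}/\varepsilon$, the best factor $K$ for which a private estimator can guarantee $K^{-1}\Sigma\preceq\widehat\Sigma\preceq K\Sigma$ is $\exp(\widetilde\Theta(d^{3/2}/(n\varepsilon)))$. Our estimator runs in time $\widetilde O(nd^2)$, applies to sub-Gaussian data, and needs no prior bound on $\Sigma$. The lower bound holds for Gaussian data. The estimator depends on a choice of coordinates, and it must: well below $d^{3/2}/\varepsilon$ samples, an affine-equivariant private mechanism can almost never return a positive definite matrix, however inaccurate.

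## 1 Introduction

The fast private mean estimators compute an accurate covariance matrix and then throw it away. We ask how much of that matrix they could have published.

The estimator of Duchi, Haque and Kuditipudi [9] illustrates the question. From $\widetilde O(d)$ observations, its subroutine COVSAFE builds a stable, constant-factor approximation to the covariance $\Sigma$. This matrix shapes a single noise vector and stays secret, because releasing an accurate covariance requires $n=\Omega(d^{3/2})$. That lower bound concerns small relative error. It leaves open whether one can release $\Sigma$ to within a factor $d^{10}$, or to within any factor that does not depend on $\Sigma$. Such a release would be a public preconditioner: it would reduce every later analysis of the data to one with a known condition number.

For positive definite matrices, define
$$
d_\infty(\widehat\Sigma,\Sigma):=\min\{D\ge0: e^{-D}\Sigma\preceq\widehat\Sigma\preceq e^{D}\Sigma\}.
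$$
Let $D^\star$ be the infimum of those $D$ for which some $(\varepsilon,\delta)$-private estimator, given $n$ draws from $\mathsf N(0,\Sigma)$, achieves $d_\infty(\widehat\Sigma,\Sigma)\le D$ with probability at least $1/2$ for every $\Sigma\succ0$. For $\varepsilon\le1$, $\delta\le\varepsilon^2/d^3$ and $n=\widetilde\Omega(d/\varepsilon)$, we prove
$$
\frac1{400}\cdot\frac{d^{3/2}}{n\varepsilon}-1\;\le\;D^\star\;\le\;4+C\,\frac{d^{3/2}}{n\varepsilon}\log^{7/2}\frac n\delta. \tag{1}
$$
The familiar rate $d^{3/2}/(n\varepsilon)$ therefore remains correct after it exceeds one, but it moves into the exponent. Nearly linear sample sizes give a factor $\exp(\widetilde\Theta(\sqrt d))$, however ill-conditioned $\Sigma$ is. Settling for a factor polynomial in $d$ still costs $\Omega(d^{3/2}/(\varepsilon\log d))$ samples.

The problem is invariant under invertible linear maps, and COVSAFE respects this symmetry. No solution in our range of $n$ can do so. We show that an equivariant private mechanism returns a positive definite matrix on Gaussian data with probability only $O(n^2\varepsilon^2/d^3)$. Our estimator breaks the symmetry by ordering the coordinates and working with a Cholesky factor.

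### 1.1 Related work

Brown et al. [5] showed that covariance-adaptive mean estimation does not require private covariance estimation, and [7, 9] made their approach efficient. The closest upper bound to ours is that of Brown, Hopkins and Smith [7]. Their equivariant estimator attains relative spectral error $\alpha<1$, without bounds on $\Sigma$, from $\widetilde O(d/\alpha^2+d^{3/2}/(\alpha\varepsilon))$ samples. Earlier private preconditioners use at least $d^{3/2}$ samples [2, 14, 16].

Smaller samples are known to suffice for special tasks. They can recover the support of a degenerate Gaussian, or a subspace separated by a large eigenvalue gap [20], and $d+1$ *public* samples give a coarse preconditioner [4]. We know of no earlier private estimator that guarantees a finite factor for all $\Sigma$ from $o(d^{3/2})$ samples.

The closest lower bounds are those of Kamath, Mouzakis and Singhal [15], Narayanan [18], and Portella and Harvey [19]; see [17] for recent work on sparse covariances. These treat small errors. Like them, we use a fingerprinting or score argument [8, 11], and like [19] we integrate by parts over positive definite matrices. We arrange the calculation as in the van Trees inequality [12]. The new ingredients are a test function and a prior whose leading terms cancel exactly. The three-term identity behind this cancellation is of the kind familiar from Calogero–Sutherland models [21].

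Our algorithm also has several debts. It follows the plan of [5, 7, 9]: prune the data, test privately that little was pruned [10], and add noise shaped by what remains. We take a ladder of thresholds from [7], greedy removal of the largest residual from Brown et al. [6], and the release of a covariance through Gaussian samples from Alabi et al. [1]. The use of the triangular group to improve on fully equivariant covariance estimators goes back to James and Stein [13]. In their setting the gain is a constant factor, whereas here it is unbounded.

### 1.2 Organization

Section 2 collects notation and privacy tools, and Section 3 describes the estimator. Section 4 proves its privacy from two lemmas, whose proofs are in Section 6. Section 5 proves its accuracy and states the lower bounds, which we prove in Section 7.

## 2 Notation, privacy properties, and mechanisms

### 2.1 Notation

The Cholesky factor of $A\succ0$ is the unique lower triangular $T$ with positive diagonal and $A=TT^\top$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator norm, the Frobenius norm and the largest absolute entry. For $d\times d$ matrices, $\|M\|_F\le d\|M\|_{\max}$ and $\|MM'\|_{\max}\le d\|M\|_{\max}\|M'\|_{\max}$.

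Estimators return a positive definite matrix or the failure symbol $\bot$, and $d_\infty(\bot,\Sigma)=\infty$. Throughout, $0<\varepsilon\le1$ and $0<\delta<1$, and $C$ is a numerical constant that may change between appearances. Running times count real arithmetic operations and random draws.

A vector $Z$ is $\tau^2$-sub-Gaussian if $\mathbb Ee^{\langle v,Z\rangle}\le e^{\tau^2\|v\|_2^2/2}$ for all $v$. We use two standard facts.

* **(F1)** [23, Cor. 5.35] With probability at least $1-2e^{-t^2/2}$, all singular values of a $q\times m$ standard Gaussian matrix, $q\ge m$, lie in $\sqrt q\pm(\sqrt m+t)$.
* **(F2)** [24, Thm. 4.6.1] Let $Z_1,\dots,Z_N\in\mathbb R^d$ be independent and $\tau^2$-sub-Gaussian with identity covariance, and let $N\ge d+t$. With probability at least $1-2e^{-t}$, $\|\frac1N\sum_iZ_iZ_i^\top-I\|_{\rm op}\le C\tau^2\sqrt{(d+t)/N}$.

### 2.2 Privacy

We write $X\approx_{\varepsilon,\delta}Y$ if $\mathbb P(X\in O)\le e^\varepsilon\mathbb P(Y\in O)+\delta$ for all measurable $O$, and likewise with $X$ and $Y$ exchanged. A mechanism $M$ is $(\varepsilon,\delta)$-private if $M(x)\approx_{\varepsilon,\delta}M(x')$ whenever $x$ and $x'$ are adjacent, meaning that they differ in one observation. Closeness survives post-processing, and the definition gives
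$$
X\approx_{\varepsilon_1,\delta_1}Y\approx_{\varepsilon_2,\delta_2}Z\quad\Longrightarrow\quad X\approx_{\varepsilon_1+\varepsilon_2,\;e^{\max\{\varepsilon_1,\varepsilon_2\}}(\delta_1+\delta_2)}Z. \tag{2}
$$

**Lemma 1** (Subsampling [3]). *If $M$ is $(1,\delta)$-private on samples of size $N$, then running $M$ on $N$ of $n'$ records, drawn uniformly without replacement, is $(\log(1+(e-1)N/n'),\delta)$-private.*

### 2.3 Mechanisms

We need two closeness properties of Gaussian noise, both proved in Appendix A. In both, $\lambda\ge1$.

**Lemma 2** (Linear maps). *Let $g$ be a standard Gaussian vector. If $\|M-I\|_{\rm op}\le\frac1{40\lambda}$ and $\|M-I\|_F^2\le\frac1{400\lambda}$, then $Mg\approx_{1/3,e^{-\lambda}}g$.*

For the second, fix a partition of $[d]$ into consecutive blocks. Let $\mathcal L$ be the space of matrices whose nonzero entries lie strictly below the block diagonal.

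**Lemma 3** (Shears). *Let $G\in\mathcal L$ have independent $\mathsf N(0,\nu^2)$ free entries, where $\nu=\frac1{4(d+\lambda)}$. Then $\|G\|_F\le\frac12$ with probability at least $1-e^{-\lambda}$. For each fixed $F\in\mathcal L$ with $\|F\|_F\le\nu^2/6$,*
$$
(I+F)(I+G)\approx_{1/3,e^{-\lambda}}I+G .
$$

## 3 Algorithms

Split the coordinates into $b$ consecutive blocks of size about $m=d/b$. The diagonal blocks of a Cholesky factor describe the covariance of each block after regression on the earlier ones. We estimate these to within a constant factor. We hide the remaining entries under noise that grows geometrically with the distance from the diagonal. This is cheap in privacy and distorts the matrix by $\exp(\widetilde O(b))$.

The choice of $b$ depends on how one observation can move the factor. If every entry of the relative change is $\widetilde O(1/n)$, its diagonal blocks have total squared Frobenius norm $\widetilde O(dm/n^2)$. Releasing them takes about $m$ Gaussian draws, so at constant $\varepsilon$ we need $dm^2\lesssim n^2$. This gives $b\approx d^{3/2}/n$.

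The nuclear-norm stability in [7, 9] is too weak for this calculation, since it allows a change of size $d/n$ inside a single block. We therefore begin by constructing a factor that is stable entry by entry.

Assume $n$ is even. Given a threshold $B\ge1$, set
$$
\lambda=\Big\lceil\log\frac{20n}\delta\Big\rceil,\qquad N=\Big\lfloor\frac{\varepsilon n}4\Big\rfloor,\qquad k=8\lambda,
$$
$$
h_j=e^{j/k}\sqrt{B/N},\qquad\gamma=dh_k^2,\qquad\eta=5kh_k^2 .
$$
Our standing assumption on the sample size is
$$
8000\,\lambda^2\gamma\le1, \tag{3}
$$
which holds once $n\ge CBd\lambda^2/\varepsilon$. It implies
$$
k\gamma\le\tfrac1{10},\qquad4k^2\gamma\le1,\qquad d\eta\le\tfrac1{200\lambda},\qquad\max\{k,d\}<N\le e^\lambda .
$$

### 3.1 Stable Cholesky factorization

Given $y_1,\dots,y_N\in\mathbb R^d$ and $S\subset[N]$, let $A_S=\sum_{i\in S}y_iy_i^\top$. When $A_S\succ0$, let $T_S$ be its Cholesky factor and define
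$$
z_i^S=T_S^{-1}y_i,\qquad h(S)=\max_{i\in S}\|z_i^S\|_\infty .
$$
Otherwise set $h(S)=\infty$. Pruning by leverage, as in COVSAFE, controls $\|z_i^S\|_2$. We control each coordinate.

> **Algorithm 1: FLATCOV**$(y_{1:N})$
>
> 1. Set $S_0=[N]$. For $j=0,\dots,k-1$, form $S_{j+1}$ by deleting one index from $S=S_j$. Use the first rule that applies, breaking ties by smallest index:
>    * if $A_S$ is singular, delete any index;
>    * if some $i\in S$ has $\|z_i^S\|_2^2>\gamma$, delete such an $i$;
>    * otherwise, delete an $i$ maximizing $\|z_i^S\|_\infty$.
> 2. Let $s$ be the least $j\in\{0,\dots,k-1\}$ such that $h(S_{j'})\le h_j$ for some $j'\le j$. If there is no such $j$, return $(k,\bot)$.
> 3. Return $(s,T_{S_{j'}})$, where $j'\le s$ is least with $h(S_{j'})\le h_s$.

### 3.2 Block triangular noise

Set
$$
m=\min\Big\{d,\Big\lfloor\frac1{100\eta\sqrt{d\lambda}}\Big\rfloor\Big\},\qquad b=\lceil d/m\rceil,\qquad q=20(m+\lambda),
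$$
$$
\nu=\frac1{4(d+\lambda)},\qquad R=\nu^{-2}.
$$
Condition (3) ensures $m\ge1$. Partition $[d]$ into $b$ consecutive blocks of size at most $m$. Let $\Lambda$ be the diagonal matrix equal to $R^j$ on block $j$.

> **Algorithm 2: BLOCKNOISE**$(T)$
>
> 1. Draw $g_1,\dots,g_q\sim\mathsf N(0,I_d)$. Let $V$ be the Cholesky factor of the block diagonal part of $\frac1q\sum_rg_rg_r^\top$.
> 2. Draw $G\in\mathcal L$ with independent $\mathsf N(0,\nu^2)$ free entries.
> 3. Return $\widetilde T=T\,V\Lambda(I+G)\Lambda^{-1}$.

### 3.3 The private covariance estimation algorithm

> **Algorithm 3: PRIVCOV**$(x_{1:n})$
>
> 1. Form the $n/2$ differences $(x_i-x_{n/2+i})/\sqrt2$. Draw $y_1,\dots,y_N$ from them uniformly without replacement.
> 2. Compute $(s,T)=\mathrm{FLATCOV}(y)$. Draw $\xi$ from the Laplace distribution with scale $3$.
> 3. If $s=k$ or $s+\xi>k/2$, return $\bot$.
> 4. Compute $\widetilde T=\mathrm{BLOCKNOISE}(T)$ and return $\widehat\Sigma=\widetilde T\widetilde T^\top/N$.

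The work is dominated by $k+1$ rounds of factoring a Gram matrix and whitening the data. The running time is thus $O(nd^2\log\frac n\delta)$.

## 4 Main privacy result

Privacy rests on two guarantees, one for each subroutine. Both assume (3) and hold for arbitrary data.

**Lemma 4** (Entrywise stability). *Let $(s,T)$ and $(s',T')$ be the outputs of FLATCOV on adjacent inputs. Then $|s-s'|\le1$. If $s,s'<k$, then $\|T^{-1}T'-I\|_{\max}\le\eta$.*

**Lemma 5** (Noise). *Let $T,T'$ be lower triangular with positive diagonal, and let $\widetilde T,\widetilde T'$ be the corresponding outputs of BLOCKNOISE.*

*(a) If $\|T^{-1}T'-I\|_{\max}\le\eta$, then $\widetilde T\approx_{2/3,\,6e^{-\lambda}}\widetilde T'$.*

*(b) With probability at least $1-3e^{-\lambda}$, $\ d_\infty(\widetilde T\widetilde T^\top,TT^\top)\le2\log4+2(b-1)\log R$.*

Sections 6.2 and 6.3 contain the proofs.

**Theorem 1.** *Under condition (3), PRIVCOV is $(\varepsilon,\delta)$-differentially private.*

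*Proof.* We first show that steps 2–4 are $(1,\delta)$-private as a function of $y$. Fix adjacent $y,y'$.

If either score equals $k$, then both are at least $k-1$ by Lemma 4. Both runs then return $\bot$ except with probability at most $\frac12e^{-(4\lambda-1)/3}\le\delta$.

Otherwise both scores are below $k$. The two tests in step 3 are $(1/3,0)$-close because $|s-s'|\le1$. The two outputs of BLOCKNOISE are independent of the tests, and are $(2/3,6e^{-\lambda})$-close by Lemmas 4 and 5. Replacing first the test and then the noisy factor, (2) shows that the outputs are $(1,12e^{-\lambda})$-close, and $12e^{-\lambda}\le\delta$.

Changing one $x_i$ changes one difference in step 1, and the sampling rate is at most $\varepsilon/2$. Since $(e-1)\varepsilon/2\le\varepsilon$, Lemma 1 completes the proof. ∎

## 5 Accuracy analysis

### 5.1 Accuracy of PRIVCOV

**Theorem 2.** *Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and covariance $\Sigma\succ0$, and let $\Sigma^{-1/2}(X_i-\mu)$ be $\tau^2$-sub-Gaussian. Set $B=12\tau^2\lambda$ and suppose $n\ge C\tau^4d\lambda^3/\varepsilon$. Then (3) holds, and with probability at least $1-\delta$ the output of PRIVCOV satisfies*
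$$
d_\infty(\widehat\Sigma,\Sigma)\le4+C\tau^2\lambda^{7/2}\,\frac{d^{3/2}}{n\varepsilon}.
$$

*Proof.* Necessarily $\tau\ge1$, so the sample size gives (3). The $y_i$ are i.i.d. with mean zero and covariance $\Sigma$, and $\Sigma^{-1/2}y_i$ is $\tau^2$-sub-Gaussian. Apply (F2) with $t=3\lambda$ and take a union bound. Except with probability $e^{-\lambda}$, the matrix $A_{[N]}$ and all the matrices $A_{[N]\setminus\{i\}}$ lie between $\frac N2\Sigma$ and $2N\Sigma$.

We claim that $h([N])\le h_0$ with high probability. Fix $i$ and condition on the other observations, assuming $A_{[N]\setminus\{i\}}\succeq\frac N2\Sigma$. Each coordinate of $v=T_{[N]\setminus\{i\}}^{-1}y_i$ is then $(2\tau^2/N)$-sub-Gaussian, so
$$
\mathbb P(|v_a|>h_0)\le2e^{-B/(4\tau^2)}=2e^{-3\lambda}.
$$
Let $z=z_i^{[N]}$ and $w_a=\sum_{c\le a}v_c^2$. The leading $a\times a$ block of a Cholesky factor is the Cholesky factor of the leading block. The Sherman–Morrison formula on that block gives $\sum_{c\le a}z_c^2=w_a/(1+w_a)$. Taking differences in $a$ yields $z_a^2\le v_a^2$. A union bound over the $Nd\le e^{2\lambda}$ pairs $(i,a)$ proves the claim, with additional failure probability $2e^{-\lambda}$.

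On these events $s=0$ and $T=T_{[N]}$. The test passes except with probability $e^{-\lambda}$. By Lemma 5(b), except with a further probability $3e^{-\lambda}$,
$$
d_\infty(\widehat\Sigma,\Sigma)\le\log2+2\log4+2(b-1)\log R .
$$
The definition of $m$ gives $b-1\le200\eta d^{3/2}\sqrt\lambda$. Also $\eta\le C\tau^2\lambda^2/(n\varepsilon)$ and $\log R\le C\lambda$. The total failure probability is at most $7e^{-\lambda}\le\delta$. ∎

### 5.2 Lower bounds

The exponent in Theorem 2 is optimal up to its logarithmic factors. This remains true when the estimator knows a bound $d_\infty(\Sigma,I)\le D_0$, until the point where the constant output $I$ does as well.

**Theorem 3.** *Let $n\varepsilon\ge d$, $\delta\le\varepsilon^2/d^3$ and $D_0\in(0,\infty]$. Suppose an $(\varepsilon,\delta)$-private estimator, given $n$ draws from $\mathsf N(0,\Sigma)$, satisfies $d_\infty(\widehat\Sigma,\Sigma)\le D$ with probability at least $1/2$ whenever $d_\infty(\Sigma,I)\le D_0$. Then*
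$$
D\ge\frac1{400}\min\Big\{D_0,\frac{d^{3/2}}{n\varepsilon}\Big\}-1 .
$$

Theorems 2 and 3 give (1). In terms of sample size, the gap between them is an ordinary polylogarithmic factor.

**Corollary 1.** *Let $\delta\le\varepsilon^2/d^3$ and $5\le\log K\le\sqrt d/1000$. Up to factors polynomial in $\log\frac1\delta$, the number of samples necessary and sufficient to privately estimate every nonsingular Gaussian covariance within a factor $K$, with probability $1/2$, is*
$$
\frac{d^{3/2}}{\varepsilon\log K}.
$$

*Proof.* Theorem 2 gives sufficiency, and Theorem 3 gives necessity when $n\ge d/\varepsilon$. An estimator with $n<d/\varepsilon$ can be run on $\lceil d/\varepsilon\rceil$ samples by ignoring some of them. Theorem 3 would then give $\log K\ge\sqrt d/800-1$, which the assumed range of $K$ excludes. ∎

Call a mechanism $M$ *equivariant* if $M(Ax_1,\dots,Ax_n)$ has the law of $AM(x)A^\top$ for every $x$ and every invertible $A$, where $A\bot A^\top=\bot$. The next theorem makes no accuracy assumption.

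**Theorem 4.** *Let $d\ge2$, $n\varepsilon\ge d$ and $\delta\le\varepsilon^2/d^3$. If $M$ is equivariant and $(\varepsilon,\delta)$-private, then for every $\Sigma\succ0$ and i.i.d. $X_i\sim\mathsf N(0,\Sigma)$,*
$$
\mathbb P\big(M(X_{1:n})\ne\bot\big)\le\frac{96\,n^2\varepsilon^2}{d^3-d}.
$$

Equivariant estimators therefore have an abrupt threshold. They achieve a constant factor from $\widetilde O(d^{3/2}/\varepsilon)$ samples [7], and no finite factor from $o(d^{3/2}/\varepsilon)$.

## 6 Proofs for stable factorization and noise

### 6.1 Properties of FLATCOV

We begin with a perturbation bound. Write $U_{a,<a}$ for the part of row $a$ to the left of the diagonal.

**Lemma 6.** *Let $0\preceq\Gamma\preceq\frac12I$, and let $U$ be the Cholesky factor of $I-\Gamma$.*

*(a) For every $a$, $\ 0<U_{aa}\le1$ and $\|U_{a,<a}\|_2\le\sqrt2\,\|\Gamma e_a\|_2$.*

*(b) If $\|\Gamma\|_{\max}\le\zeta\le\frac1{10d}$, then $\|U-I\|_{\max}\le2\zeta$ and $\|U^{-1}-I\|_{\max}\le2\zeta$.*

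*Proof.* Let $U_0$ be the leading block of $U$ of size $a-1$. Then $U_0U_{a,<a}^\top=-\Gamma_{<a,a}$ and $U_0U_0^\top\succeq\frac12I$, which gives the bound on the row. Also $U_{aa}^2=1-\Gamma_{aa}-\|U_{a,<a}\|_2^2\le1$. This proves (a).

In case (b), part (a) gives $\|U_{a,<a}\|_2^2\le2d\zeta^2\le\zeta/5$. Hence $U_{aa}\ge U_{aa}^2\ge1-1.2\zeta$. For $c<a$,
$$
U_{ac}U_{cc}=-\Gamma_{ac}-\sum_{l<c}U_{al}U_{cl},
$$
so Cauchy–Schwarz gives $|U_{ac}|\le1.2\zeta/(1-1.2\zeta)\le1.4\zeta$. Thus $\|U-I\|_{\max}\le1.4\zeta$. The Neumann series gives $\|U^{-1}-I\|_{\max}\le1.4\zeta/(1-1.4d\zeta)\le2\zeta$. ∎

We apply this to nested sets $S^*\subset S$ with $A_S\succ0$. Put
$$
\Gamma=\sum_{i\in S\setminus S^*}z_i^S(z_i^S)^\top,\qquad\text{so that}\qquad A_{S^*}=T_S(I-\Gamma)T_S^\top .
$$
When $\Gamma\preceq\frac12I$, uniqueness of the Cholesky factor gives
$$
T_{S^*}=T_SU\qquad\text{and}\qquad z_i^S=Uz_i^{S^*}. \tag{4}
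$$

**Lemma 7** (Deletion). *Suppose $h(S)\le h_k$, $S^*\subset S$ and $|S\setminus S^*|\le k$. Then $A_{S^*}\succ0$, and both $T_S^{-1}T_{S^*}$ and its inverse are within $2kh_k^2$ of $I$ in $\|\cdot\|_{\max}$. Moreover, $h(S^*)\le(1+2k\gamma)h(S)$.*

*Proof.* We have $\|\Gamma\|_{\max}\le kh_k^2=k\gamma/d\le\frac1{10d}$, so Lemma 6(b) and (4) give the first claims. For the last, $\|U^{-1}z\|_\infty\le(1+2dkh_k^2)\|z\|_\infty$ for every $z$. ∎

Unlike leverage, the coordinates of $z_i^S$ are not monotone in $S$. The next lemma shows that the greedy sequence nevertheless competes with every large subset.

**Lemma 8** (Greedy removal). *Suppose $|S^*|\ge N-j$ with $j\le k$, and $h(S^*)\le h_k$. Then $h(S_{j'})\le(1+2k\gamma)h(S^*)$ for some $j'\le j$.*

*Proof.* Let $S=S_{j'}$ be the last set in the sequence that contains $S^*$. Then $j'\le j$. If $S=S^*$ we are done. Otherwise $j'<k$, and the next deleted index $i$ belongs to $S^*$.

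Since $A_S\succeq A_{S^*}\succ0$, we have $\|z_i^S\|_2^2\le\|z_i^{S^*}\|_2^2\le\gamma$. So $i$ was deleted by the third rule. This means that $\|z_i^S\|_\infty=h(S)$ and that $\|z_l^S\|_2^2\le\gamma$ for all $l\in S$. It follows that $\|\Gamma\|_{\rm op}\le k\gamma$ and $\|\Gamma e_a\|_2\le k\,h(S)\sqrt\gamma$ for all $a$. By (4) and Lemma 6(a),
$$
h(S)=\|Uz_i^{S^*}\|_\infty\le h(S^*)+\sqrt2\,k\,h(S)\sqrt\gamma\,\|z_i^{S^*}\|_2\le h(S^*)+\sqrt2\,k\gamma\,h(S).
$$
Rearranging and using $k\gamma\le\frac1{10}$ finishes the proof. ∎

### 6.2 Proof of Lemma 4

Let $y$ and $y'$ differ at index $i_0$. By symmetry, the first claim follows from $s'\le s+1$, which is trivial unless $s\le k-2$. In that case let $S$ be the set selected on input $y$, and put $S^*=S\setminus\{i_0\}$. Then $|S^*|\ge N-s-1$, and $h(S^*)$ is the same under both inputs.

Note that $(1+2k\gamma)^2\le e^{4k\gamma}\le e^{1/k}$. Lemma 7 gives $h(S^*)\le(1+2k\gamma)h_s\le h_k$. By Lemma 8, within $s+1$ deletions the run on $y'$ reaches a set whose value of $h$ is at most $(1+2k\gamma)^2h_s\le h_{s+1}$. Thus $s'\le s+1$.

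Now suppose $s,s'<k$, with selected sets $S,S'$. The set $S^*=(S\cap S')\setminus\{i_0\}$ omits at most $k$ elements from each of them, and $T_{S^*}$ is the same under both inputs. Apply Lemma 7 to both factors of $T^{-1}T'=(T^{-1}T_{S^*})(T_{S^*}^{-1}T')$ to get
$$
\|T^{-1}T'-I\|_{\max}\le4kh_k^2+d(2kh_k^2)^2=4kh_k^2(1+k\gamma)\le\eta .\qquad∎
$$

### 6.3 Proof of Lemma 5

Let $\mathcal E$ be the event that $\|V\|_{\rm op}\le\frac32$ and $\|V^{-1}\|_{\rm op}\le2$. Since $(\sqrt m+2\sqrt\lambda)^2\le5(m+\lambda)=q/4$, fact (F1) applied to each block gives $\mathbb P(\mathcal E^c)\le2be^{-2\lambda}\le2e^{-\lambda}$.

**Part (b).** Suppose $\mathcal E$ holds and $\|G\|_F\le\frac12$. The matrix $V\Lambda(I+G)\Lambda^{-1}$ and its inverse then both have operator norm at most $4R^{b-1}$. This gives the claim, with the probability supplied by Lemma 3.

**Part (a).** Write $T'=T(I+E)$. Let $E_0$ be the block diagonal part of $E$, and put
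$$
J=I+E_0,\qquad E_1=\Lambda^{-1}(E-E_0)\Lambda\in\mathcal L .
$$
The conjugation multiplies block $(j,l)$ by $R^{l-j}$, and $l<j$ on the support of $E-E_0$. Hence $\|E_1\|_F\le d\eta/R\le\nu^2/200$.

Apply the fixed bijection $M\mapsto\Lambda^{-1}T^{-1}M\Lambda$ to both outputs. Since $\Lambda$ commutes with block diagonal matrices, $\widetilde T$ becomes $V(I+G)$, while $\widetilde T'$ becomes
$$
(J+E_1)V(I+G)=JV(I+F)(I+G),\qquad F=V^{-1}J^{-1}E_1V\in\mathcal L .
$$
We remove $F$ and then $J$.

On $\mathcal E$ we have $\|F\|_F\le6\|E_1\|_F\le\nu^2/6$. Conditioning on $V$ and applying Lemma 3,
$$
JV(I+F)(I+G)\approx_{1/3,\,3e^{-\lambda}}JV(I+G).
$$

The matrix $J$ is block diagonal and lower triangular, with positive diagonal. So $JV$ is exactly what step 1 of BLOCKNOISE produces from $Jg_1,\dots,Jg_q$. We check the hypotheses of Lemma 2 for $I_q\otimes J$. First, $\|E_0\|_{\rm op}\le d\eta\le\frac1{40\lambda}$. Second, $E_0$ has at most $dm$ nonzero entries, so
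$$
q\|E_0\|_F^2\le20m^2d\eta^2+20\lambda(d\eta)^2\le\frac1{500\lambda}+\frac1{2000\lambda}=\frac1{400\lambda}.
$$
Lemma 2 and post-processing give $JV(I+G)\approx_{1/3,e^{-\lambda}}V(I+G)$. Combining the two comparisons by (2) proves (a). ∎

## 7 Proofs for the lower bounds

We place a prior on $\Sigma$ and integrate by parts against a test function centered at the estimate. The obstacle is that the cone of positive definite matrices has no nearly flat priors. Every prior contributes a term of order $d^3$, which is much larger than the term $n^2\varepsilon^2$ that privacy contributes. We build the prior and the test function from the same potential, so that the terms of order $d^3$ cancel.

### 7.1 A potential on positive definite matrices

Give the cone its affine-invariant Riemannian metric, in which a tangent vector $H$ at $\Sigma$ has length $|H|=\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_F$. We identify $H$ with the whitened matrix $\Sigma^{-1/2}H\Sigma^{-1/2}$.

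The following facts are standard [22, Ch. 4]. The metric is complete, and each map $\Sigma\mapsto A\Sigma A^\top$ with $A$ invertible is an isometry. Write the eigenvalues of $\Sigma$ as $e^{t_1},\dots,e^{t_d}$ and put $t_{ij}=t_i-t_j$. The volume measure has radial density proportional to $\prod_{i<j}|\sinh(t_{ij}/2)|$. For a smooth function $f$ depending only on the eigenvalues, at points where they are distinct,
$$
|\nabla f|^2=\sum_i(\partial_if)^2,\qquad\Delta f=\sum_i\partial_i^2f+\frac12\sum_i\sum_{j\ne i}\coth(t_{ij}/2)\,\partial_if, \tag{5}
$$
where $\partial_i=\partial/\partial t_i$.

For $A\succ0$, now let $e^{t_i}$ be the eigenvalues of $A^{-1/2}\Sigma A^{-1/2}$, and define
$$
\Phi_A(\Sigma)=\sum_{i<j}\log\cosh(t_{ij}/2).
$$
This function is smooth in $\Sigma$. Indeed, $e^{\Phi_A}$ is a constant times the positive symmetric polynomial $\prod_{i<j}(e^{t_i}+e^{t_j})$ of the eigenvalues, divided by a power of the determinant. With $\kappa_{ij}=1/\cosh(t_{ij}/2)$, set
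$$
\omega_2=\sum_{i<j}\kappa_{ij}^2,\qquad\omega_3=\sum_{i<j<l}\kappa_{ij}\kappa_{jl}\kappa_{li},\qquad\rho=\frac{d^3-d}{12}=\frac12\binom d2+\frac12\binom d3 .
$$
The quantity $\omega_3$ is a smooth count of the triples of eigenvalues that lie within a constant factor of one another.

**Lemma 9.** *For all $A,\Sigma\succ0$,*
$$
|\nabla\Phi_A|^2=\rho-\tfrac12\omega_2-\tfrac12\omega_3,\qquad\Delta\Phi_A=\rho+\tfrac12\omega_2+\tfrac14\omega_3 .
$$

*Proof.* By isometry and continuity, we may take $A=I$ and distinct $t_i$. Let $a_{ij}=\tanh(t_{ij}/2)$. Then $\partial_i\Phi_I=\frac12\sum_{j\ne i}a_{ij}$ and $\sum_i\partial_i^2\Phi_I=\frac12\omega_2$. By (5),
$$
|\nabla\Phi_I|^2=\frac14\sum_i\sum_{j,l\ne i}a_{ij}a_{il},\qquad\Delta\Phi_I=\frac12\omega_2+\frac14\sum_i\sum_{j,l\ne i}\frac{a_{il}}{a_{ij}} .
$$
The terms with $j=l$ contribute $\frac12\binom d2-\frac12\omega_2$ to the first expression and $\frac12\binom d2$ to the second.

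For a triple $i<j<l$, write $x=a_{ij}$, $y=a_{jl}$ and $z=a_{li}$. The three arguments sum to zero, so the addition formula gives $x+y+z+xyz=0$. Since $1+\tanh v=e^v/\cosh v$,
$$
p:=\kappa_{ij}\kappa_{jl}\kappa_{li}=(1+x)(1+y)(1+z)=1+xy+yz+zx .
$$
The six orderings of the triple contribute $-\frac12(xy+yz+zx)=\frac12-\frac p2$ to the first expression. To the second they contribute
$$
-\frac14\Big(\frac{y+z}x+\frac{z+x}y+\frac{x+y}z\Big)=\frac14(3+yz+zx+xy)=\frac12+\frac p4 .
$$
Summing over triples proves both identities. ∎

### 7.2 The prior and the score

For $0<u\le d$, let $\pi_u$ have density proportional to $e^{-\Psi}$ with respect to volume, where
$$
\Psi(\Sigma)=\Phi_I(\Sigma)+2u\sum_i\log\cosh(t_i/2)
$$
and $e^{t_i}$ are the eigenvalues of $\Sigma$. Under $\pi_u$, the unordered $t_i$ have density proportional to the integrable function
$$
\prod_{i<j}|\tanh(t_{ij}/2)|\;\prod_i\cosh(t_i/2)^{-2u}. \tag{6}
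$$
By Lemma 9 and (5), $|\nabla\Psi|\le\sqrt\rho+u\sqrt d$. Consequently,
$$
|\nabla\Psi|^2\le\rho+2ud^2\qquad\text{and}\qquad|\nabla\Phi_A|+|\nabla\Psi|\le2d^{3/2}. \tag{7}
$$

**Lemma 10.** *If $u=d/L^2$ with $1\le L\le\sqrt d$, then $\pi_u\big(d_\infty(\Sigma,I)>10L\big)\le0.01$.*

*Proof.* Condition on $t_2,\dots,t_d$ in (6). We use
$$
-\int_{\mathbb R}\log|\tanh(t/2)|\,dt=\frac{\pi^2}2,\qquad e^{-u|t|}\le\cosh(t/2)^{-2u}\le4^ue^{-u|t|}.
$$
By Jensen's inequality, the unnormalized conditional mass of $\{|t_1|\le L\}$ is at least
$$
2L\exp\Big(-\frac{\pi^2d}{4L}-uL\Big)\ge2Le^{-3.5d/L}.
$$
The mass of $\{|t_1|>10L\}$ is at most $\frac2u4^ue^{-10d/L}$. Since $4^u\le e^{1.4d/L}$, the ratio of the second mass to the first is at most $\frac Lde^{-5d/L}$. A union bound over the $d$ coordinates gives $Le^{-5d/L}\le\sqrt d\,e^{-5\sqrt d}\le0.01$. ∎

Now draw $\Sigma\sim\pi_u$, then $X_1,\dots,X_n\sim\mathsf N(0,\Sigma)$, and then $\widehat\Sigma=M(X_{1:n})$. Write $\Phi=\Phi_{\widehat\Sigma}$, with $\Phi_\bot=0$. All derivatives are taken in $\Sigma$ with $\widehat\Sigma$ held fixed. The gradient of the log-likelihood of $X_i$ is
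$$
H_i=\tfrac12\big(\Sigma^{-1/2}X_iX_i^\top\Sigma^{-1/2}-I\big).
$$
Given $\Sigma$, it has mean zero and $\mathbb E|H_i|^2=(d^2+d)/4\le d^2/2$. For fixed symmetric $F$, we have $\mathbb E\langle F,H_i\rangle^2=\frac12|F|^2$.

**Lemma 11.** *For every mechanism $M$,*
$$
\mathbb E\,\Delta\Phi=\mathbb E\langle\nabla\Phi,\nabla\Psi\rangle-\sum_{i=1}^n\mathbb E\langle\nabla\Phi,H_i\rangle .
$$

*Proof.* Let $\chi_r(\Sigma)=(1-\mathrm{dist}(\Sigma,I)/r)_+$, where $\mathrm{dist}$ is the Riemannian distance. This function has compact support and is $(1/r)$-Lipschitz. Fix the data $x$ and the output, and let $p_\Sigma(x)$ be the likelihood. The divergence of $\chi_re^{-\Psi}p_\Sigma(x)\nabla\Phi$ integrates to zero over the cone.

The law of the output given $x$ does not depend on $\Sigma$. Integrating over the output and over $x$ therefore gives
$$
\mathbb E\Big[\chi_r\Big(\Delta\Phi-\langle\nabla\Phi,\nabla\Psi\rangle+\sum_i\langle\nabla\Phi,H_i\rangle\Big)\Big]=-\mathbb E\langle\nabla\chi_r,\nabla\Phi\rangle .
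$$
The quantities $\Delta\Phi$, $\nabla\Phi$ and $\nabla\Psi$ are uniformly bounded, and each $H_i$ is integrable. Letting $r\to\infty$ proves the claim by dominated convergence. ∎

Privacy enters only through the following version of the usual score bound.

**Lemma 12.** *Let $M$ be $(\varepsilon,\delta)$-private, with $n\varepsilon\ge d$ and $\delta\le\varepsilon^2/d^3$. If $F=F(\Sigma,\widehat\Sigma)$ is a symmetric matrix with $|F|\le2d^{3/2}$, then*
$$
\Big|\sum_{i=1}^n\mathbb E\langle F,H_i\rangle\Big|\le\tfrac12\mathbb E|F|^2+4n^2\varepsilon^2 .
$$

*Proof.* Fix $i$, and let $\widehat\Sigma'$ be the output after replacing $X_i$ by a fresh draw from $\mathsf N(0,\Sigma)$. Put $Y=\langle F(\Sigma,\widehat\Sigma),H_i\rangle$ and $Y'=\langle F(\Sigma,\widehat\Sigma'),H_i\rangle$. Given $\Sigma$, the output $\widehat\Sigma'$ is independent of $H_i$. Hence $\mathbb EY'=0$ and $\mathbb EY'^2=\frac12\mathbb E|F|^2$. Both $\mathbb EY^2$ and $\mathbb EY'^2$ are at most $2d^5$.

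Privacy, applied conditionally on $\Sigma$ and both samples, gives $Y\approx_{\varepsilon,\delta}Y'$. Let $f,f'$ be their densities with respect to a common measure, and let $w=(f-e^\varepsilon f')_++(f'-e^\varepsilon f)_+$. Then
$$
|f-f'|\le(e^\varepsilon-1)f'+w,\qquad\int w\le2\delta,\qquad w\le f+f' .
$$
By Cauchy–Schwarz and $e^\varepsilon-1\le2\varepsilon$,
$$
|\mathbb EY|\le2\varepsilon\,\mathbb E|Y'|+\sqrt{2\delta}\,\sqrt{4d^5}\le\sqrt2\,\varepsilon\,(\mathbb E|F|^2)^{1/2}+3\varepsilon d .
$$
Sum over $i$. The claim follows from $\sqrt2\,n\varepsilon v\le\frac12v^2+n^2\varepsilon^2$ and $d\le n\varepsilon$. ∎

### 7.3 Proof of Theorem 3

Replace the output $\bot$ by $I$, which preserves both hypotheses. Let $L=\min\{D_0/10,\,d^{3/2}/(n\varepsilon)\}$, so that $L\le\sqrt d$. We show that $D+1\ge L/40$. We may assume $L\ge1$, and we take $u=d/L^2$.

Let $F=\nabla\Phi-\nabla\Psi$. Since $\nabla\Psi$ depends only on $\Sigma$, we have $\mathbb E\langle\nabla\Phi,H_i\rangle=\mathbb E\langle F,H_i\rangle$. By (7), Lemma 12 applies to $F$. Together with Lemma 11 it gives
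$$
\begin{aligned}
2\,\mathbb E\Delta\Phi&\le2\,\mathbb E\langle\nabla\Phi,\nabla\Psi\rangle+\mathbb E|\nabla\Phi-\nabla\Psi|^2+8n^2\varepsilon^2\\
&=\mathbb E|\nabla\Phi|^2+\mathbb E|\nabla\Psi|^2+8n^2\varepsilon^2 .
\end{aligned}
$$
Lemma 9 shows that $2\Delta\Phi-|\nabla\Phi|^2\ge\rho+\omega_3$, where $\omega_3$ is computed from the eigenvalues $e^{t_i}$ of $\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}$. By (7), the term $\rho$ cancels, leaving
$$
\mathbb E\,\omega_3\le2ud^2+8n^2\varepsilon^2\le10\,d^3/L^2 . \tag{8}
$$

Accuracy forces $\omega_3$ to be large. By Lemma 10 and the hypothesis, all $t_i$ lie in $[-D,D]$ with probability at least $0.49$. On this event, split $[-D,D]$ into $r=\lfloor D\rfloor+1$ intervals of length at most $2$, containing $n_1,\dots,n_r$ of the $t_i$. Each triple within one interval contributes at least $\cosh(1)^{-3}\ge\frac14$ to $\omega_3$. For every integer $v\ge0$ we have $\binom v3\ge v^3/16-v/2$. By convexity,
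$$
\omega_3\ge\frac14\sum_{c=1}^r\Big(\frac{n_c^3}{16}-\frac{n_c}2\Big)\ge\frac{d^3}{64r^2}-\frac d8 .
$$
Since $\omega_3\ge0$ always and $d\le d^3/L^2$, inequality (8) yields $d^3/(64r^2)\le21\,d^3/L^2$. Therefore $D+1\ge r\ge L/40$. ∎

### 7.4 Proof of Theorem 4

By equivariance, the conditional law of $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$ given $\Sigma$ is the law of the output on standard Gaussian data. In particular, $p=\mathbb P(\widehat\Sigma\ne\bot)$ does not depend on $\Sigma$, and we may draw $\Sigma\sim\pi_1$.

That law is invariant under orthogonal conjugation. Hence $\mathbb E[\nabla\Phi\mid\Sigma]$, in whitened form, is a multiple of the identity. Its trace is zero, because $\Phi_A(c\Sigma)$ does not depend on $c>0$. So it vanishes, and with it the term $\mathbb E\langle\nabla\Phi,\nabla\Psi\rangle$ in Lemma 11.

On the event $\widehat\Sigma\ne\bot$, Lemma 9 gives $\Delta\Phi\ge\rho\ge|\nabla\Phi|^2$. Lemmas 11 and 12, with $F=\nabla\Phi$, now give
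$$
\rho p\le\mathbb E\Delta\Phi\le\tfrac12\rho p+4n^2\varepsilon^2 .
$$
Thus $p\le8n^2\varepsilon^2/\rho=96\,n^2\varepsilon^2/(d^3-d)$. ∎

## 8 Discussion

The sample size that suffices for covariance-adaptive mean estimation also suffices to publish a preconditioner whose quality does not depend on $\Sigma$. Its condition number must be exponential in about $\sqrt d$. This measures what the estimators of [5, 7, 9] gain by keeping their covariance estimate secret.

Our two bounds on the exponent differ by a factor $\log^{7/2}(n/\delta)$, and we have not tried to optimize the range of $\delta$ in the lower bound. We also do not know whether entrywise stability is necessary. With only the nuclear-norm stability of COVSAFE, the calculation at the start of Section 3 leads to the square of the optimal exponent. Whether a better noise distribution can avoid that loss remains open.

## A Proofs of the Gaussian closeness results

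Both proofs use a standard fact. If the log-likelihood ratio $\log\frac{dP}{dQ}$ is at most $\varepsilon$ with $P$-probability at least $1-\delta$, then $P(O)\le e^\varepsilon Q(O)+\delta$ for all $O$.

### A.1 Proof of Lemma 2

Let $\sigma_a$ be the singular values of $M$. The inequalities of Weyl and Mirsky give $\max_a|\sigma_a-1|\le\|M-I\|_{\rm op}$ and $\sum_a(\sigma_a-1)^2\le\|M-I\|_F^2$. In the two directions, the log-likelihood ratio has the law of
$$
\ell=\tfrac12\sum_a\big(\beta_ag_a^2-\log(1+\beta_a)\big),\qquad\beta_a=\sigma_a^{\pm2}-1 .
$$
Here $|\beta_a|\le3|\sigma_a-1|$, so $\|\beta\|_\infty\le\frac1{12\lambda}$ and $\|\beta\|_2^2\le\frac1{36\lambda}$. Take $\theta=6\lambda$. Using $-\log(1+v)\le-v+v^2$ for $|v|\le\frac12$,
$$
\log\mathbb Ee^{\theta\ell}=-\tfrac12\sum_a\big(\log(1-\theta\beta_a)+\theta\log(1+\beta_a)\big)\le\tfrac12(\theta^2+\theta)\|\beta\|_2^2\le\lambda .
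$$
Markov's inequality gives $\mathbb P(\ell>\frac13)\le e^{\lambda-\theta/3}=e^{-\lambda}$. ∎

### A.2 Proof of Lemma 3

Gaussian concentration gives $\|G\|_F\le\nu(d+\sqrt{2\lambda})\le\frac12$ with probability at least $1-e^{-\lambda}$.

Suppose first that $\|F\|_F\le\nu^2/3$. Write $(I+F)(I+G)=I+G'$, so that $G'=G+F(I+G)$. Because $F$ is nilpotent, $G\mapsto G'$ is an affine bijection of $\mathcal L$ with determinant one. The log-likelihood ratio of the law of $G'$ to that of $G$, evaluated at $G'$, is therefore $(\|G'\|_F^2-\|G\|_F^2)/(2\nu^2)$. When $\|G\|_F\le\frac12$ we have $\|G'-G\|_F\le\frac32\|F\|_F$, and this ratio is at most $\|F\|_F/\nu^2\le\frac13$. This proves one of the two inequalities defining closeness.

If $\|F\|_F\le\nu^2/6$, then $(I+F)^{-1}-I$ lies in $\mathcal L$ and has Frobenius norm at most $\nu^2/3$. Apply the preceding argument to this matrix, and then multiply both random matrices on the left by $I+F$. This gives the other inequality. ∎
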